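\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{An energy criterion for monotonicity\\ in Wiener disorder detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when one Wiener disorder problem with an unknown post-change signal is easier than another. Every detection strategy for the second problem can be matched in the first, with the same false alarm distribution and a stochastically shorter delay in every scenario, if and only if every average of the signals has at all times accumulated at least as much energy in the first problem as in the second. The signals may form an arbitrary family of time-dependent vectors. We deduce necessary and sufficient conditions for monotonicity in the post-change drifts and in the noise covariance, as well as non-asymptotic robustness results.
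\end{abstract}

\section{Introduction}

In the Wiener disorder problem of Shiryaev, see \cite[Chapter 4]{S78}, a Brownian motion acquires a known drift at an unobservable, exponentially distributed time $\Theta$. The observation is
\[
Y_t=b(t-\Theta)^++\sigma W_t,
\]
and an alarm time $\tau$ is chosen so as to minimise
\begin{equation}\label{E:Bayes}
\P(\tau<\Theta)+c\,\E[(\tau-\Theta)^+].
\end{equation}
One number describes the quality of the observation: the minimal risk is a decreasing function of the signal-to-noise ratio $|b|/\sigma$.

Often the post-change drift is only known to be one of several possibilities $b_i$, which are vectors if several sensors are used. The stopping problem is then multi-dimensional and can rarely be solved, so one would like to compare models without solving them. Ekstr\"om and Vaicenavicius \cite{EV} took up this question for scalar drifts. They showed that the risk falls when the noise is reduced or all drifts are stretched by a common factor, and they compared a prior of one sign with the point masses at the ends of its support. What takes the place of the signal-to-noise ratio in general? The lengths $|b_i|$ do not suffice, for we shall see that enlarging one of the possible drifts can raise the risk. Blackwell's order of experiments asks too much, since the observer never has to tell the post-change scenarios apart.

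The answer is an {\bf energy criterion}. Consider two models in which scenario $s$ produces the signals $g_s(t)$ and $h_s(t)$, respectively, in standard white noise. We say that $g$ dominates $h$ if every strategy for $h$ can be replaced by one for $g$ that has the same false alarm distribution and is stochastically earlier in all scenarios at once. Theorem~\ref{T:main} states that this happens if and only if
\[
\int_0^t\Big|\sum_s p_s\,g_s(u)\Big|^2\ud u\ \ge\ \int_0^t\Big|\sum_s p_s\,h_s(u)\Big|^2\ud u
\]
for all $t$ and all finitely supported probability weights $p$. No prior or cost appears in this statement, and it orders the Bayes risks and Pollak's minimax risks simultaneously.

The criterion gives sharp {\bf monotonicity} results. For constant drifts it reduces to $|\sum p_ib_i'|\ge|\sum p_ib_i|$, and this condition is necessary even if only the classical risk \eqref{E:Bayes} is considered (Theorem~\ref{T:const}). If the possible drifts form a convex set, then one noise covariance dominates another exactly when it gives each drift at least as much Kullback--Leibler information. We also obtain {\bf robustness} results. The stopping region of a dominated model keeps its risk guarantee in the true model, and the comparison extends to an unknown pre-change signal.

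Apart from \cite{EV}, comparisons in quickest detection include those with a single least favourable law in \cite{UVM} and those between delay penalties in \cite{L}. For Blackwell's order and its sequential form, see \cite{B} and \cite{G}; a weaker order for monotone problems with a real parameter is due to Lehmann \cite{Le}. The closest result we know of concerns one Gaussian observation. Whitmeyer and Zhao \cite[Theorem 3.1 and Proposition 3.2]{WZ} show, as a special case, that increasing all inner products between the alternatives improves all tests, and that this is necessary when their lengths are unchanged. The sufficiency there is a form of Kahane's convexity inequality \cite{K}. Copositive matrices, which underlie our criterion, were used to order Gaussian vectors in \cite{AS}. Our main tool, Lemma~\ref{L:gauss}, is an inequality of Kahane's type for optimal stopping. Known comparisons of stopping problems, see \cite{Pa} and its references, propagate convexity and compare the dynamics step by step, whereas the lemma compares only accumulated covariances, and only on the positive orthant. Its proof interpolates through a backward recursion, in the spirit of Guerra \cite{Gu}. The passage from values to strategies uses Blackwell's separation argument and the compactness of randomised stopping times, as in \cite{BC}.

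\section{General model formulation}

Let $Y$ be the coordinate process on $C([0,\infty);\R^d)$, let $\F_t=\bigcap_{u>t}\sigma(Y_v:v\le u)$, and let $\P_\infty$ be Wiener measure, which describes the absence of a disorder. Let $S$ be any non-empty set of scenarios. A {\em model} is a family $h=(h_s)_{s\in S}$ of locally square integrable functions $[0,\infty)\to\R^d$. We write $\P^h_s$ for the law of $\int_0^\cdot h_s(u)\ud u+W$, where $W$ is a standard Brownian motion. Its density with respect to $\P_\infty$ on $\F_t$ is
\[
L^h_s(t)=\exp\Big(\int_0^th_s\cdot\mathrm dY-\tfrac12\|h_s\|_t^2\Big),
\]
where $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ denote the inner product and norm of $L^2([0,t];\R^d)$. A known invertible dispersion matrix $\sigma(t)$ is covered by replacing $h_s$ with $\sigma^{-1}h_s$. We denote by $\mathcal P(S)$ the finitely supported probability measures on $S$, and put $h_p=\sum_sp_sh_s$ for $p\in\mathcal P(S)$.

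\subsection{Strategies and domination}

Let $U$ be uniform on $(0,1)$ and independent of $Y$ under all measures. A {\em strategy} is a random time $\tau=\tau(Y,U)\in[0,\infty]$ with $\{\tau>t\}\in\F_t\vee\sigma(U)$ for all $t$. The process $Z^\tau_t=\int_0^1\Ind_{\{\tau(Y,u)>t\}}\ud u$ is adapted and non-increasing, and
\begin{equation}\label{E:surv}
\P_\infty(\tau>t)=\E_\infty[Z^\tau_t],\qquad \P^h_s(\tau>t)=\E_\infty[Z^\tau_tL^h_s(t)].
\end{equation}
Coordinates without signal only provide more randomisation, so two models can always be given the same dimension $d$.

\begin{definition}
A model $g$ {\em dominates} a model $h$ with the same scenarios, written $g\succeq h$, if for every strategy $\tau$ there is a strategy $\tau'$ such that
\begin{equation}\label{E:dom}
\P_\infty(\tau'>t)=\P_\infty(\tau>t)\quad\text{and}\quad\P^g_s(\tau'>t)\le\P^h_s(\tau>t)
\qquad\text{for all }t\ge0,\ s\in S.
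\end{equation}
\end{definition}

In a disorder problem, a scenario $s=(\theta,i)\in[0,\infty)\times I$ consists of a disorder time and a disorder type, and the signal vanishes before $\theta$. Hence $\P^h_{\theta,i}=\P_\infty$ on $\F_\theta$. Given a prior for the disorder time $\Theta\in[0,\infty]$ and the type, and a locally finite measure $\kappa$ describing the cost of delay, the Bayes risk is
\begin{equation}\label{E:genBayes}
\P(\tau<\Theta)+\E\big[\kappa([\Theta,\tau))\big].
\end{equation}
(Signals are assumed jointly measurable whenever a prior is used.) Pollak's problem \cite{Po} is to minimise
\begin{equation}\label{E:Pollak}
\sup_{\theta,i}\E^h_{\theta,i}[\tau-\theta\,|\,\tau>\theta]
=\sup_{\theta,i}\frac{\int_\theta^\infty\P^h_{\theta,i}(\tau>t)\ud t}{\P_\infty(\tau>\theta)}
\end{equation}
subject to a lower bound on $\E_\infty[\tau]$, where $0/0=0$. If $g\succeq h$, then the optimal values of \eqref{E:genBayes} and \eqref{E:Pollak} are no larger for $g$ than for $h$. The same is true for any increasing penalty on the delay under any constraint on the false alarm distribution.

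\begin{remark}
If $\tau$ takes values in $\mathbb N\cup\{\infty\}$, then so does $\tau'$, almost surely. By sufficiency, piecewise constant signals therefore cover mean shifts of independent Gaussian observations in discrete time. Lorden's criterion, which conditions on the worst pre-change path, is not determined by the probabilities in \eqref{E:dom}, and we make no claim about it.
\end{remark}

\subsection{Filtering equations and Markovian embedding}\label{S:Markov}

A family $b=(b_i)_{i\in I}$ in $\R^d$ defines the constant-drift model $h_{\theta,i}=b_i\Ind_{[\theta,\infty)}$. We write $b'\succeq b$ for domination between two such models.

Let $I=\{1,\dots,n\}$, $p\in\mathcal P(I)$ and $\lambda,c>0$, and let $\pi\in D^n:=\{\pi\in[0,1]^n:\|\pi\|_1\le1\}$. Suppose that a disorder of type $i$ occurs at time zero with probability $\pi_i$. Otherwise $\Theta$ is exponential with intensity $\lambda$, and the type is drawn independently from $p$. As in \cite[Section 2]{EV}, the posterior probabilities $\Pi^{(i)}_t$ that a disorder of type $i$ has occurred satisfy
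\begin{equation}\label{E:filter}
\mathrm d\Pi^{(i)}_t=\lambda p_i(1-\tilde\Pi_t)\ud t+\Pi^{(i)}_t(b_i-\hat b_t)\cdot\mathrm d\hat W_t,\qquad\Pi_0=\pi,
\end{equation}
where $\tilde\Pi=\sum_j\Pi^{(j)}$, $\hat b=\sum_jb_j\Pi^{(j)}$ and $\hat W$ is a Brownian motion. The risk \eqref{E:Bayes} of a finite strategy and its infimum are
\[
R^b_\pi(\tau)=\E^b_\pi\Big[1-\tilde\Pi_\tau+c\int_0^\tau\tilde\Pi_t\ud t\Big],\qquad V^b(\pi)=\inf_\tau R^b_\pi(\tau).
\]
Bounded stopping times of $\Pi$ give the same infimum. The function $V^b$ is an infimum of affine functions, so it is concave and upper semicontinuous on a polytope, and hence continuous. By standard optimal stopping theory, see \cite[Chapter I]{PS}, it is optimal to stop when $\Pi$ first enters the closed set
\[
\mathcal D^b=\{\pi\in D^n:V^b(\pi)=1-\|\pi\|_1\}.
\]

\section{Domination, monotonicity and robustness}

\subsection{The energy criterion}

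\begin{theorem}[Characterisation of domination]\label{T:main}
For any two models, $g\succeq h$ if and only if
\begin{equation}\label{E:energy}
\|g_p\|_t\ge\|h_p\|_t\qquad\text{for all }t\ge0\text{ and }p\in\mathcal P(S).
\end{equation}
\end{theorem}

A symmetric matrix $\Delta$ is {\em copositive} if $y^\top\Delta y\ge0$ for all vectors $y$ with non-negative entries. Thus \eqref{E:energy} says that $(\langle g_{s_i},g_{s_j}\rangle_t-\langle h_{s_i},h_{s_j}\rangle_t)_{i,j}$ is copositive for every $t$ and all $s_1,\dots,s_n$.

We first treat finitely many scenarios and dates. Let $\Gamma=(\Gamma_0,\dots,\Gamma_N)$ be symmetric $n\times n$ matrices such that $\Gamma_0=0$ and the increments $Q_k=\Gamma_k-\Gamma_{k-1}$ are positive semidefinite. For $x\in\R^n$, put
\[
T_kF(x)=\E[F(x+\xi_k)],\qquad\xi_k\sim N(-\tfrac12\diag Q_k,\,Q_k),
\]
where $\diag Q_k$ is the vector of diagonal entries. Given real numbers $a_k$ and $w_{ki}$, let $f_0=0$ and $f_k(x)=a_k-\sum_iw_{ki}e^{x_i}$ for $1\le k\le N$, and define
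\begin{equation}\label{E:rec}
C_N=f_N,\qquad C_{k-1}=f_{k-1}+T_k(C_k^+),\qquad v(\Gamma)=C_0(0).
\end{equation}

\begin{lemma}[A Gaussian inequality for optimal stopping]\label{L:gauss}
Let $\Gamma$ and $\Gamma'$ be two such sequences, and suppose that all $w_{ki}\ge0$. If $\Delta_k:=\Gamma'_k-\Gamma_k$ is copositive for every $k$, then $v(\Gamma')\ge v(\Gamma)$.
\end{lemma}

\begin{proof}
Let $\chi(u)=\E[(u+\eps\zeta)^+]$, where $\eps>0$ and $\zeta$ has a smooth density supported in $[0,1]$. Then $\chi$ is smooth, increasing and convex, its derivatives of positive order are bounded, and $0\le\chi(u)-u^+\le\eps$. Replacing $C_k^+$ by $\chi(C_k)$ in \eqref{E:rec} changes $v$ by at most $N\eps$. It therefore suffices to prove the inequality for the modified recursion, for which we keep the notation $C_k$.

Run this recursion with the matrices $(1-r)\Gamma_k+r\Gamma'_k$, $r\in[0,1]$, so that $T_k$ and $C_k$ depend on $r$. Let $\mathcal S$ be the class of smooth functions $F(r,x)$ on $[0,1]\times\R^n$ such that $F$ and each of its partial derivatives grow at most exponentially in $|x|$, uniformly in $r$. For a symmetric matrix $\Delta$, set
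\[
\mathcal L_\Delta=\tfrac12\sum_{i,j}\Delta_{ij}\partial_i\partial_j-\tfrac12\sum_i\Delta_{ii}\partial_i,\qquad\partial_i=\partial/\partial x_i .
\]
We may represent $\xi_k$ as $\sqrt{1-r}\,\eta+\sqrt r\,\eta'-\frac12\diag((1-r)Q_k+rQ'_k)$, where $\eta,\eta'$ are independent centred Gaussian vectors with covariances $Q_k,Q_k'$. Since $Q'_k-Q_k=\Delta_k-\Delta_{k-1}$, Gaussian integration by parts gives
\begin{equation}\label{E:ibp}
\partial_r(T_kF)=T_k\big(\partial_rF+\mathcal L_{\Delta_k-\Delta_{k-1}}F\big),\qquad F\in\mathcal S,
\end{equation}
for $0<r<1$, and by continuity at the endpoints. Moreover, $T_k$ commutes with each $\partial_i$. It follows that $T_k$ preserves $\mathcal S$. So does composition with $\chi$, and hence all $C_k$ belong to $\mathcal S$.

Introduce the operators $\mathcal A_k=\partial_r+\mathcal L_{\Delta_k}$. By \eqref{E:ibp}, the identity $\mathcal L_\Delta e^{x_i}=0$ and the chain rule, respectively,
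\[
\mathcal A_{k-1}T_k=T_k\mathcal A_k,\qquad\mathcal A_kf_k=0,\qquad
\mathcal A_k\chi(F)=\chi'(F)\mathcal A_kF+\tfrac12\chi''(F)\,\nabla F^\top\Delta_k\nabla F,
\]
where $\nabla$ is the gradient in $x$. Consequently $\mathcal A_NC_N=0$ and
\begin{equation}\label{E:key}
\mathcal A_{k-1}C_{k-1}=T_k\Big(\chi'(C_k)\,\mathcal A_kC_k+\tfrac12\chi''(C_k)\,\nabla C_k^\top\Delta_k\nabla C_k\Big).
\end{equation}
Each $f_k$ is non-increasing in every $x_i$, and the recursion passes this property on to $C_k$. Thus $-\nabla C_k$ has non-negative entries, and the last term in \eqref{E:key} is non-negative by copositivity. Backward induction gives $\mathcal A_kC_k\ge0$ for all $k$. As $\Delta_0=0$, the case $k=0$ reads $\partial_rC_0\ge0$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
{\em Sufficiency.} Assume \eqref{E:energy} and fix a strategy $\tau$. Let $\mathcal Z$ be the set of families $(Z_q)_{q\in\Q_+}$, with $Z_q\in L^2(\F_q,\P_\infty)$, that are almost surely $[0,1]$-valued and non-increasing in $q$. This set is convex, and it is compact in the product of the weak topologies. We claim that some $Z\in\mathcal Z$ satisfies
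\begin{equation}\label{E:constraints}
\E_\infty[Z_q]=\P_\infty(\tau>q),\qquad\E_\infty[Z_qL^g_s(q)]\le\P^h_s(\tau>q)\qquad(q\in\Q_+,\ s\in S).
\end{equation}
The likelihood ratios are square integrable, so each constraint defines a closed set. By compactness, it is enough to satisfy the constraints for finitely many dates $t_1<\dots<t_N$ and scenarios $s_1,\dots,s_n$.

Suppose that this is impossible. The image of $\mathcal Z$ under
\[
Z\mapsto(\alpha,\beta),\qquad\alpha_k=\E_\infty[Z_{t_k}],\quad\beta_{ki}=\E_\infty[Z_{t_k}L^g_{s_i}(t_k)],
\]
is then a compact convex set disjoint from the closed convex set
\[
\{(\alpha,\beta):\alpha_k=\P_\infty(\tau>t_k),\ \beta_{ki}\le\P^h_{s_i}(\tau>t_k)\text{ for all }k,i\}.
\]
Hence there is a linear form $\sum a_k\alpha_k-\sum w_{ki}\beta_{ki}$ whose maximum over the first set is strictly smaller than its infimum over the second. This infimum is finite, so $w_{ki}\ge0$. Writing $X^h_k=(\log L^h_{s_i}(t_k))_{i\le n}$, and likewise for $g$, we obtain from \eqref{E:surv} that
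\begin{equation}\label{E:sep}
\max_{Z\in\mathcal Z}\E_\infty\Big[\sum_{k=1}^NZ_{t_k}f_k(X^g_k)\Big]<\E_\infty\Big[\sum_{k=1}^NZ^\tau_{t_k}f_k(X^h_k)\Big].
\end{equation}

Let $\Gamma^h_k=(\langle h_{s_i},h_{s_j}\rangle_{t_k})_{i,j}$ for $k\ge1$. Under $\P_\infty$, the sequence $X^h$ started from $X_0^h=0$ has increments independent of the past, and its transition operators are the $T_k$ associated with $\Gamma^h$. With the convention $Z_{t_0}=1$, every $Z\in\mathcal Z$ satisfies
\[
\E_\infty[Z_{t_k}C_k(X^h_k)]\le\E_\infty[Z_{t_{k-1}}C^+_k(X^h_k)]=\E_\infty[Z_{t_{k-1}}(C_{k-1}-f_{k-1})(X^h_{k-1})],
\]
with equality if $Z_{t_k}=Z_{t_{k-1}}\Ind_{\{C_k(X^h_k)>0\}}$. This choice extends to a piecewise constant element of $\mathcal Z$. Applying the inequality for $k=N,\dots,1$, we find
\[
\max_{Z\in\mathcal Z}\E_\infty\Big[\sum_{k=1}^NZ_{t_k}f_k(X^h_k)\Big]=v(\Gamma^h),
\]
and similarly for $g$. Thus \eqref{E:sep} implies $v(\Gamma^g)<v(\Gamma^h)$, contrary to Lemma~\ref{L:gauss}. This proves the claim.

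Take $Z$ as in \eqref{E:constraints}, in versions that are $[0,1]$-valued and non-increasing everywhere, and put $\tau'=\inf\{q\in\Q_+:Z_q\le U\}$. Then $\{\tau'>t\}=\{\sup_{q>t}Z_q>U\}$. Since the filtration is right-continuous, $\tau'$ is a strategy. Letting $q\downarrow t$ in \eqref{E:constraints} gives \eqref{E:dom}.

{\em Necessity.} Assume $g\succeq h$, and fix $t$ and $p$ with $\|h_p\|_t>0$. Put $e=h_p/\|h_p\|_t$. For $z>0$, let $\tau=\infty$ if $\int_0^te\cdot\mathrm dY\le-z$, and $\tau=t$ otherwise. Let $\tau'$ satisfy \eqref{E:dom}, and set $A=\{\tau'>t\}$. With $\Phi$ denoting the standard normal distribution function,
\[
\P_\infty(A)=\Phi(-z),\qquad\P^g_s(A)\le\Phi(-z-\langle e,h_s\rangle_t).
\]
Jensen's inequality and the Gaussian tail estimate give, for fixed $s$ and $z\to\infty$,
\[
\E_\infty[\log L^g_s(t)\,|\,A]\le\log\frac{\P^g_s(A)}{\P_\infty(A)}\le-z\langle e,h_s\rangle_t+O(1).
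\]
Averaging with the weights $p_s$, and writing $G=-\int_0^tg_p\cdot\mathrm dY$, we get
\[
\E_\infty[G\,|\,A]\ge z\|h_p\|_t-O(1).
\]
On the other hand, $G\sim N(0,\|g_p\|^2_t)$ under $\P_\infty$. Another application of Jensen's inequality gives $\exp(u\E_\infty[G\,|\,A])\le\exp(u^2\|g_p\|_t^2/2)/\Phi(-z)$ for all $u>0$. Optimising over $u$ yields
\[
\E_\infty[G\,|\,A]\le\|g_p\|_t\sqrt{-2\log\Phi(-z)}=\|g_p\|_t\,(z+o(z)).
\]
Dividing by $z$ and letting $z\to\infty$, we obtain \eqref{E:energy}.
\end{proof}

\begin{remark}
Two simple ways to achieve \eqref{E:energy} are to increase the Gram matrices by positive semidefinite matrices, as happens when noise is removed, and to increase them entrywise. From five scenarios on, these operations do not generate the whole order. Indeed, there are copositive $5\times5$ matrices that are not sums of a positive semidefinite and a non-negative matrix, see \cite{HN}, and every symmetric matrix is a difference of Gram matrices. Note also that \eqref{E:energy} involves only accumulated energy. A surplus gained early can make up for a later deficit.
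\end{remark}

\subsection{Monotonicity properties}

Domination is a strong requirement, and one might expect a weaker condition to suffice for the classical risk. The next theorem shows that none does.

\begin{theorem}[Monotonicity in the post-change drifts]\label{T:const}
For families $b=(b_i)_{i\in I}$ and $b'=(b'_i)_{i\in I}$ in $\R^d$, the following are equivalent.
\begin{enumerate}
\item $|\sum_ip_ib'_i|\ge|\sum_ip_ib_i|$ for every $p\in\mathcal P(I)$.
\item $b'\succeq b$.
\item $V^{b'}(0)\le V^b(0)$ for every $p\in\mathcal P(I)$ and all constants $\lambda,c>0$.
\end{enumerate}
Moreover, for fixed $p$ and $\lambda=c=\eps^{-2}$,
\begin{equation}\label{E:weak}
V^b(0)=\log2-\frac{\eps^2}2\Big(\log2-\frac58\Big)\Big|\sum_ip_ib_i\Big|^2+o(\eps^2),\qquad\eps\to0.
\end{equation}
\end{theorem}

\begin{proof}
At any fixed time, an average of the signals $b_i\Ind_{[\theta,\infty)}$ is a non-negative combination of the $b_i$, and the corresponding average for $b'$ has the same coefficients. Thus the first statement implies the second by Theorem~\ref{T:main}. The second clearly implies the third, and the third implies the first once \eqref{E:weak} is known.

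To prove \eqref{E:weak}, use Brownian scaling to pass to $\lambda=c=1$ and the drifts $\eps b_i$. Solve \eqref{E:filter} with the same $\hat W$ for all $\eps$, and keep the notation $\hat b=\sum_jb_j\Pi^{(j)}$. Then
\[
1-\tilde\Pi_t=e^{-t}(1+M_t),\qquad\mathrm dM_t=-\eps(1+M_t)\,\hat b_t\cdot\mathrm d\hat W_t,\qquad M_0=0.
\]
Since $\hat b$ is bounded, $\E[(1+M_t)^4]\le e^t$ for small $\eps$. The Burkholder--Davis--Gundy inequality then gives
\begin{equation}\label{E:moment}
\E[M_t^4]\le K\eps^4e^{2t},
\end{equation}
where $K$ denotes constants depending only on the drifts. As $\eps\to0$, we have $\Pi^{(i)}_t\to p_i(1-e^{-t})$ in probability. By bounded convergence and Doob's inequality, $M/\eps$ converges in $L^2$, uniformly on compact time intervals, to
\[
M^0_t=-\int_0^t(1-e^{-u})\sum_ip_ib_i\cdot\mathrm d\hat W_u.
\]

Put $t_0=\log2$, $\varphi(t)=1-2e^{-t}$ and $\xi=M^0_{t_0}$, so that $\E[\xi^2]=(\log2-\frac58)|\sum_ip_ib_i|^2$. The risk of a bounded stopping time is
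\begin{equation}\label{E:excess}
1+\E\int_0^\tau(2\tilde\Pi_t-1)\ud t=\log2+\E\int_{t_0}^\tau\big(\varphi(t)-2e^{-t}M_t\big)\ud t.
\end{equation}
Fix $m>0$. At $t=t_0+\eps u$, the last integrand divided by $\eps$ converges to $u-\xi$, uniformly over $|u|\le m$, in $L^1$.

For a lower bound, note that the last integral in \eqref{E:excess} is at least
\[
-\int_0^\infty\big(2e^{-t}M_t\sgn(t-t_0)-|\varphi(t)|\big)^+\ud t.
\]
We have $(x-y)^+\le x^4/y^3$ for $y>0$, and $|\varphi(t)|\ge\frac12\min(|t-t_0|,1)$. By \eqref{E:moment}, the range $|t-t_0|>m\eps$ contributes at least $-K\eps^2(m^{-2}+\eps^2)$ in expectation. The expected contribution of the remaining range, divided by $\eps^2$, tends to
\[
-\E\int_{-m}^m(\xi\sgn u-|u|)^+\ud u\ge-\tfrac12\E[\xi^2].
\]
For an upper bound, let $[x]_m$ be the point of $[-m,m]$ nearest to $x$, and use the stopping time $\tau=t_0+\eps[M_{t_0-m\eps}/\eps]_m$. The last term of \eqref{E:excess}, divided by $\eps^2$, then tends to $\E\big[\frac12[\xi]_m^2-\xi[\xi]_m\big]$. As $m\to\infty$, both bounds tend to $-\frac12\E[\xi^2]$, which gives \eqref{E:weak}.
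\end{proof}

\begin{remark}
Larger disorders can be harder to detect. By \eqref{E:weak}, when $\lambda=c$ is large, the uniform prior on $\{-2,2\}$ has a strictly larger minimal risk than the uniform prior on $\{-1,2\}$.
\end{remark}

We next give the exact form, for several sensors, of the monotonicity in volatility found in \cite[Theorem 3.1]{EV}.

\begin{corollary}[Monotonicity in the noise covariance]\label{C:cov}
Suppose that one observes $x(t-\theta)^++\Sigma^{1/2}W_t$, where $\Sigma$ is positive definite and $x$ is an unknown element of $\mathcal B\subseteq\R^d$. The model with covariance $\Sigma'$ dominates the model with covariance $\Sigma$ if and only if
\[
x^\top(\Sigma')^{-1}x\ge x^\top\Sigma^{-1}x\qquad\text{for all }x\in\conv\mathcal B.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{T:const} with $I=\mathcal B$, $b_x=\Sigma^{-1/2}x$ and $b'_x=(\Sigma')^{-1/2}x$.
\end{proof}

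The quantity $\frac12x^\top\Sigma^{-1}x$ is the Kullback--Leibler rate of the drift $x$, which is normally used to compare models in the limit of rare false alarms. For convex $\mathcal B$, the corollary shows that a comparison of these rates, drift by drift, is valid exactly, at every false alarm level. For example, take $\mathcal B=[0,\infty)^2$, let $\Sigma$ be the identity, and let
\[
\Sigma'=\frac1{1-\rho^2}\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad0<\rho<1.
\]
Then $x^\top(\Sigma')^{-1}x=|x|^2+2\rho x_1x_2$, so $\Sigma'$ dominates $\Sigma$, although each of its sensors is noisier. The two models are not comparable in Blackwell's order, since $\Sigma'$ is strictly better at distinguishing $(1,1)$ from $(0,0)$ and strictly worse at distinguishing $(1,0)$ from $(0,1)$.

\begin{corollary}[Monotonicity in angles and magnitudes]\label{C:mag}\leavevmode
\begin{enumerate}
\item If $b'_i\cdot b'_j\ge b_i\cdot b_j$ for all $i,j$, then $b'\succeq b$.
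\item A family $b$ dominates the model with a known drift of length $l$ if and only if $l$ is at most the distance from the origin to $\conv\{b_i:i\in I\}$. It is dominated by that model if and only if $l\ge\sup_i|b_i|$.
\item Let $\mu$ and $\mu'$ be priors on $(0,\infty)$ for a scalar drift independent of $\Theta$. The minimal risk \eqref{E:genBayes} under $\mu'$ is at most that under $\mu$, for every law of $\Theta$ and every $\kappa$, if and only if $\mu'$ is stochastically larger than $\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two claims are immediate from Theorem~\ref{T:const}. For sufficiency in the third, apply the first with $I=(0,1)$ and with the quantile functions of $\mu,\mu'$ as $b,b'$.

For necessity, let $\Theta$ be uniform on $\{0,\infty\}$ and $\kappa=k\delta_T$. The problem is then to test for the presence of a drift at time $T$. The likelihood ratio under $\mu'$ is a positive increasing function of $Y_T$. Hence, for a given $x$, we can choose $k$ so that it is optimal under $\mu'$ to stop at $T$ if $Y_T>xT$, and never to stop otherwise. By assumption, the risk of this strategy under $\mu'$ is at most its risk under $\mu$. Thus
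\[
\int\Phi\big((x-y)\sqrt T\big)\,\mu'(\mathrm dy)\le\int\Phi\big((x-y)\sqrt T\big)\,\mu(\mathrm dy).
\]
Letting $T\to\infty$ gives $\mu'((0,x])\le\mu((0,x])$ whenever $x$ is an atom of neither prior.
\end{proof}

In particular, with two possible drifts of given lengths, detection becomes harder as the angle between them grows. The problem of a drift appearing in one of two coordinates, studied in \cite{EP}, therefore lies between Shiryaev's problem and the two-sided problem with the same magnitude, for each of the criteria in Section 2.1.

\subsection{Robustness}

The strategy in Theorem~\ref{T:main} is obtained by compactness. For the classical risk, an explicit strategy is available: filter in the true model, and use the stopping region of the dominated one. When the dominated model has a single known drift, an estimate of this kind is given in \cite[Theorem 3.3]{EV}.

\begin{theorem}[Robustness with respect to the stopping region]\label{T:region}
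In the setting of Section~\ref{S:Markov}, suppose that $b'\succeq b$, and let $\gamma=\inf\{t\ge0:\Pi_t\in\mathcal D^b\}$. Then
\[
V^{b'}(\pi)\le R^{b'}_\pi(\gamma)\le V^b(\pi)\qquad\text{for all }\pi\in D^n.
\]
In particular, $\mathcal D^{b'}\subseteq\mathcal D^b$.
\end{theorem}

\begin{proof}
Only the second inequality needs proof. Write $V=V^b$ and fix $\delta>0$. Consider the hybrid model in which a disorder of type $i$ produces the drift $b'_i$ at times before $\delta$ and the drift $b_i$ at later times. It dominates the model $b$ by Theorem~\ref{T:main}. The least risk among strategies with $\tau\ge\delta$ is $c\,\E_\pi[(\delta-\Theta)^+]+\E^{b'}_\pi[V(\Pi_\delta)]$ in the hybrid model, and is given by the same expression with $\E^b_\pi$ in the model $b$. The restriction $\tau\ge\delta$ is preserved by \eqref{E:dom}. Since $\gamma$ is optimal in the model $b$, it follows that
\[
c\,\E_\pi[(\delta-\Theta)^+]+\E^{b'}_\pi[V(\Pi_\delta)]\le R^b_\pi(\gamma\vee\delta)\le V(\pi)+c\delta\,\psi_\delta(\pi),
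\]
where $\psi_\delta(\pi)=\P^b_\pi(\gamma<\delta)$. As $\E_\pi[(\delta-\Theta)^+]\ge\delta\|\pi\|_1$, we obtain
\[
\E^{b'}_\pi[V(\Pi_\delta)]-V(\pi)\le c\delta\big(\psi_\delta(\pi)-\|\pi\|_1\big),\qquad\pi\in D^n.
\]
Let $\gamma_m=\gamma\wedge m$. By the Markov property,
\begin{align*}
\frac1\delta\,\E^{b'}_\pi\Big[\int_{\gamma_m}^{\gamma_m+\delta}V(\Pi_u)\ud u-\int_0^\delta V(\Pi_u)\ud u\Big]
&=\frac1\delta\,\E^{b'}_\pi\int_0^{\gamma_m}\big(V(\Pi_{u+\delta})-V(\Pi_u)\big)\ud u\\
&\le c\,\E^{b'}_\pi\int_0^{\gamma_m}\big(\psi_\delta(\Pi_u)-\tilde\Pi_u\big)\ud u.
\end{align*}
Outside the closed set $\mathcal D^b$ we have $\psi_\delta\to0$ as $\delta\to0$. Continuity of $V$ and bounded convergence therefore give
\[
\E^{b'}_\pi\Big[V(\Pi_{\gamma_m})+c\int_0^{\gamma_m}\tilde\Pi_u\ud u\Big]\le V(\pi).
\]
Letting $m\to\infty$ shows first that $\E^{b'}_\pi[(\gamma-\Theta)^+]<\infty$, so that $\gamma$ is finite. Since $V(\Pi_\gamma)=1-\tilde\Pi_\gamma$, it then shows that $R^{b'}_\pi(\gamma)\le V(\pi)$.
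\end{proof}

So far the signal has been known in the absence of a disorder. Now let $S$ be the disjoint union of non-empty sets $S_0$ and $S_1$, where an alarm is unwanted in $S_0$ and wanted in $S_1$.

\begin{theorem}[Robustness with respect to the pre-change signal]\label{T:null}
Suppose that
\begin{equation}\label{E:energy2}
\|g_p-g_q\|_t\ge\|h_p-h_q\|_t\qquad\text{for all }t\ge0,\ p\in\mathcal P(S_1),\ q\in\mathcal P(S_0).
\end{equation}
Then for every strategy $\tau$ there is a strategy $\tau'$ such that, for all $t$,
\[
\P^g_s(\tau'>t)\ge\P^h_s(\tau>t)\quad(s\in S_0),\qquad\P^g_s(\tau'>t)\le\P^h_s(\tau>t)\quad(s\in S_1).
\]
If $S_0$ and $S_1$ are convex sets on each of which $g$ and $h$ are affine, then \eqref{E:energy2} is also necessary.
\end{theorem}

\begin{proof}
Fix $s_0\in S_0$. By subtracting a known function from each observation, we may assume $g_{s_0}=h_{s_0}=0$. Follow the sufficiency proof of Theorem~\ref{T:main} with the new constraints and with $s_1,\dots,s_n\ne s_0$. Separation now gives $a_k\ge0$, together with $w_{ki}\ge0$ for $s_i\in S_1$ and $w_{ki}\le0$ for $s_i\in S_0$. The only step that needs a new argument is the non-negativity of the last term in \eqref{E:key}.

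Put $y=-\nabla C_k$. By backward induction, $y_i\ge0$ for $s_i\in S_1$ and $y_i\le0$ for $s_i\in S_0$. The operator $\partial_0F:=F-\sum_i\partial_iF$ commutes with every $T_k$, and
\[
\partial_0f_k=a_k\ge0,\qquad\partial_0\chi(F)=\chi(F)-F\chi'(F)+\chi'(F)\,\partial_0F.
\]
Since $\chi(u)-u\chi'(u)=\E[\eps\zeta\Ind_{\{u+\eps\zeta>0\}}]\ge0$, induction gives $\partial_0C_k\ge0$. At a point where $\chi''(C_k)>0$ we have $C_k\le0$, and hence $\sum_iy_i=\partial_0C_k-C_k\ge0$. Assign the weight $-\sum_iy_i$ to $s_0$. This extends $y$ to a signed measure of total mass zero that is non-negative on $S_1$ and non-positive on $S_0$. Such a measure equals $m(p-q)$ for some $m\ge0$, $p\in\mathcal P(S_1)$ and $q\in\mathcal P(S_0)$. Therefore
\[
y^\top\Delta_ky=m^2\big(\|g_p-g_q\|^2_{t_k}-\|h_p-h_q\|^2_{t_k}\big)\ge0,
\]
as required.

In the convex case, passing to barycentres reduces \eqref{E:energy2} to point masses at some $s\in S_1$ and $s'\in S_0$. Let $\tau\in\{t,\infty\}$ be the test between them whose two error probabilities equal $\Phi(-\|h_s-h_{s'}\|_t/2)$. The test $\{\tau'\le t\}$ does at least as well in the model $g$, so $\|g_s-g_{s'}\|_t\ge\|h_s-h_{s'}\|_t$ by the Neyman--Pearson lemma.
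\end{proof}

We end with a consequence for Pollak's criterion. The general robustness result for this criterion in \cite[Theorem III.3]{UVM} is asymptotic and needs a single least favourable law. Domination gives exact reductions, also when no such law exists and the optimal strategy is unknown.

\begin{corollary}[Least favourable sets of drifts]
Let $\mathcal B_0\subseteq\mathcal B\subseteq\R^d$, and suppose that a map $\phi:\mathcal B\to\mathcal B_0$ satisfies
\[
\Big|\sum_xp_x\,x\Big|\ge\Big|\sum_xp_x\,\phi(x)\Big|\qquad\text{for all }p\in\mathcal P(\mathcal B).
\]
Then, at every false alarm level, the optimal value of \eqref{E:Pollak} is the same for drifts in $\mathcal B$ as for drifts in $\mathcal B_0$. This applies in particular to $\mathcal B=\{x\in[0,\infty)^d:\max_jx_j\ge l\}$ and $\mathcal B_0=\{le_1,\dots,le_d\}$, where $l>0$ and $e_1,\dots,e_d$ is the standard basis.
\end{corollary}

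\begin{proof}
Enlarging the set of drifts cannot decrease the optimal value. Conversely, the family $(x)_{x\in\mathcal B}$ dominates $(\phi(x))_{x\in\mathcal B}$ by Theorem~\ref{T:const}, and the latter takes its values in $\mathcal B_0$. In the example, put $\phi(x)=le_j$ for some $j$ with $x_j\ge l$. Then $0\le\phi(x)\le x$ coordinatewise, which gives the required inequality.
\end{proof}

\end{document}
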